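# Small Linear Programs Cannot Beat Spreading Metrics for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well linear programs can approximate Dasgupta's cost function for hierarchical clustering on $N$ points. Roy and Pokutta obtained a factor of $O(\log N)$ by rounding a spreading metric LP. We prove that this is optimal: every LP formulation of polynomial size has approximation factor $\Omega(\log N)$. More generally, for an absolute constant $c>0$, any factor $\alpha<c\log N$ requires $\exp(N^{c/\alpha})$ inequalities. The bounds are unconditional, and they hold even if the LP only has to handle the relabelings of one unweighted graph of bounded degree. The main ingredient is a theorem that lifts Sherali–Adams lower bounds to arbitrary LPs by permuting and negating variables. It avoids the usual padding with dummy variables, which destroys the gap for this problem. The same bounds hold for the generalized cost function with $f(x)=x^a$, and for minimum bisection, minimum linear arrangement and uniform sparsest cut.

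## 1 Introduction

A *hierarchical clustering* of a data set is a rooted tree whose leaves are the data points. Dasgupta [Das16] proposed to score such a tree by charging each similar pair the size of the smallest cluster that contains it. Roy and Pokutta [RP16] described the ultrametrics that arise from this cost by an integer program, and showed that an LP relaxation of it is within a factor $O(\log N)$ of the optimum.

One could hope to improve their relaxation by adding valid inequalities, by lift-and-project, or by changing the variables altogether. We show that, as long as the program has polynomial size, none of these gains more than a constant factor.

### 1.1 Related Work

The closest earlier work is [RP16]. Its appendix asserts that polynomial size LPs and SDPs cannot achieve any constant factor, using a reduction from Max Cut. That reduction cannot give this conclusion. Its instances are complete graphs on $N$ points with $O(\sqrt N)$ edges removed. The complete graph has optimum $(N^3-N)/3$ [Das16], and each edge contributes at most $N$. So all these instances have optimum $(1-o(1))N^3/3$, and $O(N^2)$ inequalities certify this. We know of no earlier proof that every constant factor is ruled out for LPs.

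Charikar and Chatziafratis [CC17] independently analyzed the spreading metric LP, and gave a polynomial size SDP with factor $O(\sqrt{\log N})$. Both papers rule out polynomial time constant factor algorithms under the Small Set Expansion hypothesis. For uniform sparsest cut, NP-hardness of every constant factor was announced in [Ope26]. These results concern running time and do not bound the size of formulations.

Our model is that of [Yan91, CLRS16, BPZ19]. For constraint satisfaction problems, Sherali–Adams lower bounds were lifted to this model in [CLRS16, KMR17]. Braun, Pokutta and Roy [BPR18] derived superconstant LP bounds for balanced separator with *non-uniform* demands. Exponential LP and SDP bounds for several other problems were recently obtained in [KL26, PP26]. The method of [PP26] needs encodings with high independence, whereas the edge indicators of a cut are dependent along every cycle.

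We borrow several techniques. The partition into dense pieces comes from [GLM+16, KMR17]. Decomposing only the instance side and then applying hypercontractivity follows [BR20]. Building local distributions on closures in sparse random graphs follows [ABLT06, dVK07, CMM09]. The last of these proves superconstant Sherali–Adams gaps for sparsest cut, through a Gaussian rounding step that loses a square root when there are many rounds. Finally, we use deterministic coin tossing [CV86], iterated over scales as in [MSU97].

### 1.2 Contribution

Our main result, Theorem 6.1, states that an LP with at most $N^r$ inequalities has approximation factor
$$\Omega\!\left(\frac{\log N}{\min\{r,\ \log r+\log^*N\}}\right).$$
Thus the best factor of a polynomial size LP is $\Theta(\log N)$, and a constant factor needs size $\exp(N^{\Omega(1)})$. Matching the polynomial size SDP of [CC17] needs size $\exp(2^{\Omega(\sqrt{\log N})})$.

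The lifting theorems of [CLRS16, KMR17] hide a small hard instance among many unused variables. This fails for Dasgupta's cost, which counts points. An optimal tree discards the unused points at its root, while a tree chosen independently of the instance pays for them in its clusters. We therefore need a hard graph on essentially all the points.

Section 3 proves a lifting theorem that uses every variable. It applies to Sherali–Adams solutions with few nonzero moments, which we call *thin*. Section 4 describes the hard graph, and Section 5 constructs thin solutions for it without losing a square root. We use one solution for each level of the hierarchy. Cluster sizes halve from level to level, so the losses form a geometric series.

## 2 Preliminaries

For a graph $G$ on $N$ points and a hierarchical clustering $T$ of these points, let
$$\operatorname{cost}_G(T)=\sum_{uv\in E(G)}\bigl|\operatorname{leaves}(T[\operatorname{lca}(u,v)])\bigr|,$$
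where $T[\operatorname{lca}(u,v)]$ is the smallest rooted subtree containing $u$ and $v$. Let $\operatorname{OPT}(G)$ be the minimum cost.

**Definition 2.1.** An *LP formulation with factor $\alpha$* for a family of graphs on the same $N$ points consists of a polyhedron $P$, a point $\xi^T\in P$ for each tree $T$, and an affine function $w_G$ for each graph $G$ in the family. We require that $w_G(\xi^T)=\operatorname{cost}_G(T)$ for all $T$, and that $w_G\ge\operatorname{OPT}(G)/\alpha$ on $P$. The *size* is the number of inequalities describing $P$.

Let $\operatorname{rk}_+$ denote nonnegative rank. We need the easy direction of the factorization theorem.

**Lemma 2.2.** *Given such a formulation, suppose that $\beta\le\operatorname{OPT}(G)/\alpha$ for all $G$ in the family. Then the matrix $(\operatorname{cost}_G(T)-\beta)_{G,T}$ has nonnegative rank at most the size plus one.*

*Proof.* By Farkas' lemma, $w_G-\beta$ agrees on $P$ with a nonnegative combination of the constant $1$ and the slacks of the inequalities. Evaluate this at $\xi^T$. ∎

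Logarithms are binary, $\log^*$ is the iterated logarithm, and $N$ is sufficiently large throughout. We fix
$$t=\lfloor\sqrt{\log N}\rfloor,\qquad Q=\{\pm1\}^t,\qquad q=2^t,\qquad n=\lfloor N/q\rfloor,\qquad V=[n].$$
In particular $q\le n^{0.001}$. The set $Q$ is a group under coordinatewise multiplication. Expectations and norms refer to uniform measures.

The characters of $Q^V$ are $\chi_\gamma(z)=\prod_v\prod_{i\in\gamma_v}z_{v,i}$, where $\gamma=(\gamma_v)_{v\in V}$ and $\gamma_v\subseteq[t]$. Put $\operatorname{supp}\gamma=\{v:\gamma_v\ne\emptyset\}$ and $|\gamma|=|\operatorname{supp}\gamma|$. Hypercontractivity [O'D14, Chapter 10] states that every linear combination $g$ of characters with $|\gamma|\le j$ satisfies
$$\|g\|_s\le(sq)^{j/2}\|g\|_2\qquad\text{for all }s\ge2.\tag{1}$$
It has the following standard consequence.

**Lemma 2.3.** *If $X\subseteq Q^V$ has measure $\rho>0$ and $s\ge2$, then $\sum_{|\gamma|=j}(\mathbb E_X\chi_\gamma)^2\le\rho^{-2/s}(sq)^j$.*

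*Proof.* Let $g=\sum_{|\gamma|=j}(\mathbb E_X\chi_\gamma)\chi_\gamma$. Hölder's inequality gives $\|g\|_2^2=\mathbb E_Xg\le\rho^{-1/s}\|g\|_s$. Now apply (1). ∎

**Definition 2.4.** A *pseudo-density of degree $k$* is a function $\mu=\sum_{|\gamma|\le k}M(\gamma)\chi_\gamma$ of mean $1$ whose marginals
$$\mu_I=\sum_{\operatorname{supp}\gamma\subseteq I}M(\gamma)\chi_\gamma$$
are nonnegative for all $|I|\le k$. It is *thin* if, for all $|I|\le k$ and $j\ge1$, at most $n^{0.52j}$ sets of size $j$ have the form $\operatorname{supp}\gamma\setminus I$ with $M(\gamma)\ne0$.

Nonnegativity of the marginals implies $|M(\gamma)|\le1$.

## 3 Lifting without Padding

Let $\mathcal Y$ be the set of pairs $y=(\pi,\sigma)$, where $\pi$ is a permutation of $V$ and $\sigma\in Q^V$. Write $y_v=(\pi(v),\sigma_v)$. For $x\in Q^V$ define $y\circ x\in Q^V$ by
$$(y\circ x)_v=\sigma_vx_{\pi(v)}.$$
In this section $\mu$ is a thin pseudo-density of degree $k=4m\le n^{0.001}$, where $m$ is a positive integer.

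The following lemma shows that averaging over a well spread set of $y$'s makes $\mu$ almost nonnegative.

**Lemma 3.1.** *Let $Y\subseteq\mathcal Y$ have measure at least $n^{-3m}$. Suppose that $y_I$ is constant on $Y$, where $|I|\le3m$. Suppose also that for each $S\subseteq V\setminus I$, every value of $y_S$ has probability at most $n^{-0.6|S|}$ in $Y$. Then $h(x)=\mathbb E_{y\in Y}\,\mu(y\circ x)$ satisfies*
$$\mathbb E_x\max\{-h(x),0\}\le2n^{-0.03m}.$$

*Proof.* Fix the coordinates of $x$ in $\pi(I)$. This fixes the restriction $\zeta$ of $y\circ x$ to $I$. Expand $\mu(\zeta,\cdot)=\sum_\gamma b_\gamma\chi_\gamma$ over characters supported outside $I$. The constant coefficient is $b_0=\mu_I(\zeta)\ge0$.

If $|\gamma|\le m$, then $b_\gamma$ is a Fourier coefficient of the nonnegative function $\mu_{I\cup\operatorname{supp}\gamma}(\zeta,\cdot)$, whose mean is $b_0$. In general, $b_\gamma$ is a sum of at most $q^{|I|}$ terms of absolute value at most $1$. Hence $|b_\gamma|\le B_{|\gamma|}$, where $B_j=b_0$ for $j\le m$ and $B_j=q^{3m}$ for $j>m$. By thinness, the supports of size $j$ of nonzero coefficients form a family $\mathcal S_j$ of at most $n^{0.52j}$ sets.

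Write $h=b_0+\sum_{j=1}^kh_j$ as a function of the remaining coordinates of $x$, where $h_j$ collects the characters with support of size $j$. For such a character $\lambda$, let $(\lambda\pi)_v=\lambda_{\pi(v)}$. Its coefficient is
$$\hat h(\lambda)=\mathbb E_\pi\bigl[b_{\lambda\pi}\,a_\pi(\lambda\pi)\bigr],\qquad\text{where}\quad a_\pi(\gamma)=\mathbb E[\chi_\gamma(\sigma)\mid\pi].$$
Here and below $(\pi,\sigma)$ is uniform in $Y$. The hypothesis on $Y$ gives
$$\Pr[\pi^{-1}(\operatorname{supp}\lambda)\in\mathcal S_j]\le n^{0.52j}\,j!\,q^jn^{-0.6j}\le n^{-0.078j}.$$
By Cauchy–Schwarz, $\hat h(\lambda)^2\le B_j^2n^{-0.078j}\,\mathbb E_\pi a_\pi(\lambda\pi)^2$. For each $\pi$ the map $\lambda\mapsto\lambda\pi$ is injective, so
$$\|h_j\|_2^2\le B_j^2\,n^{-0.078j}\;\mathbb E_\pi\sum_{|\gamma|=j}a_\pi(\gamma)^2.\tag{2}$$

Let $\rho_\pi$ be the measure of $\{\sigma:(\pi,\sigma)\in Y\}$. The permutation $\pi$ has probability $\rho_\pi/(n!\Pr[Y])$, so $\mathbb E_\pi\rho_\pi^{-1}\le1/\Pr[Y]\le n^{3m}$. Take $s=3m\log n$. Jensen's inequality gives $\mathbb E_\pi\rho_\pi^{-2/s}\le4$. By Lemma 2.3, the expectation in (2) is therefore at most $4(sq)^j$. Since $sq\le n^{0.003}$, inequality (1) yields
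$$\|h_j\|_s\le2B_j(sq)^jn^{-0.039j}\le2B_jn^{-0.036j}.$$

Put $h'=\sum_{1\le j\le m}h_j$ and $h''=\sum_{j>m}h_j$. Summing the last bound gives
$$\|h'\|_s\le b_0n^{-0.03},\qquad\|h''\|_1\le n^{-0.03m}.$$
If $b_0=0$, then $h'=0$. Otherwise the negative part of $b_0+h'$ is at most $|h'|^s/b_0^{s-1}$, whose mean is at most $b_0n^{-0.03s}$. In both cases the negative part of $h$ has mean at most $(b_0+1)n^{-0.03m}$. Finally, average over the fixed coordinates of $x$. Then $\zeta$ is uniform and $\mathbb E b_0=1$. ∎

We can now prove the lifting theorem by cutting an arbitrary set of rows into pieces of this kind.

**Theorem 3.2.** *Let $f:Q^V\to[0,1]$ satisfy $\mathbb E[\mu f]\le-\varepsilon<0$. Then*
$$\operatorname{rk}_+\bigl(f(y\circ x)\bigr)_{y,x}\ge\frac\varepsilon3\,n^{k/200}.$$

*Proof.* We claim that for all $A\subseteq\mathcal Y$ and $B\subseteq Q^V$,
$$\mathbb E_{y,x}\bigl[1_A(y)1_B(x)\mu(y\circ x)\bigr]\ge-3n^{-0.03m}.\tag{3}$$

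Let $\eta=(en^{-0.4})^{3m}$, and repeat the following step while the remaining part $A'$ of $A$ has measure above $\eta$. Choose a largest set $I$, possibly empty, for which some value of $y_I$ has probability at least $n^{-0.6|I|}$ in $A'$. Remove from $A'$ the set $Y$ of elements with this value.

By maximality of $I$, every value of $y_S$ with $S\cap I=\emptyset$ has probability at most $n^{-0.6|S|}$ in $Y$. Moreover,
$$\eta\,n^{-0.6|I|}<\Pr[Y]\le\frac{(n-|I|)!}{n!}\le(e/n)^{|I|}.$$
This forces $|I|<3m$, and hence $\Pr[Y]\ge n^{-3m}$. By Lemma 3.1, the removed pieces together contribute at least $-2n^{-0.03m}$ to (3).

Thinness gives $\|\mu\|_2^2\le\sum_{j\le4m}(qn^{0.52})^j\le n^{2.1m}$. For fixed $y$, the point $y\circ x$ is uniform. So the final remainder contributes at least $-\eta\|\mu\|_1\ge-n^{-0.03m}$. This proves (3).

Now write $f(y\circ x)=\sum_{i=1}^Da_i(y)b_i(x)$ with nonnegative factors. Since $f\le1$, we can rescale so that all factors take values in $[0,1]$. Each product is then an average of products $1_A1_B$. Therefore
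$$-\varepsilon\ge\mathbb E[\mu f]=\sum_{i=1}^D\mathbb E_{y,x}[a_i(y)b_i(x)\mu(y\circ x)]\ge-3Dn^{-0.03m}.$$
The theorem follows because $0.03m\ge k/200$. ∎

## 4 The Hard Graph

We start from an expander whose small subgraphs are nearly forests. Put
$$\ell=\lfloor c_1\log n\rfloor,\qquad L=\lfloor\ell/1000\rfloor,\qquad R=100L.$$
The constant $c_1>0$ is chosen small enough that $21^{3R}\le n^{0.001}$ and that the following standard lemma holds.

**Lemma 4.1.** *There are a simple $20$-regular graph $H$ on $V$ with second largest eigenvalue at most $10$, and a spanning subgraph $H_0$ missing at most $\sqrt n$ edges, such that:*

1. *$H_0$ has girth greater than $\ell$;*
2. *every subgraph of $H_0$ with $v\le\sqrt n$ vertices has at most $(1+1/\ell)v$ edges.*

*Proof.* Pair $20n$ half-edges at random. The result is simple with probability bounded away from zero. Conditioned on this, its second eigenvalue is at most $2\sqrt{19}+1<10$ with high probability [Fri08].

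Any $b\le5n$ prescribed pairs all occur with probability at most $(10n)^{-b}$. So the expected number of cycles of length $i\le\ell$ is at most $40^i$. For small $c_1$ there are at most $\sqrt n$ such cycles with high probability, and we delete an edge from each.

For $v\le\sqrt n$ and $b=\lfloor(1+1/\ell)v\rfloor+1$, the expected number of subgraphs with $v$ vertices and $b$ edges is at most
$$(en/v)^v\,2^{20v}(20v)^b(10n)^{-b}\le\bigl(2^{21}e\,(2/\sqrt n)^{1/\ell}\bigr)^v\le\bigl(2^{21}e\,2^{-1/(3c_1)}\bigr)^v.$$
The sum over $v\ge1$ is below any given positive constant when $c_1$ is small. ∎

Given $\tau:E(H)\to Q$, define a graph on $V\times Q$ by joining $(u,g)$ to $(v,g\tau_{uv})$ for all $uv\in E(H)$ and $g\in Q$. Call these $N'=nq$ points the *main points*. Adding $N-N'<q$ isolated points gives the graph $G_N$. We write $E$ for its edge set.

**Lemma 4.2.** *We can choose $\tau$ so that, for all $\delta$, every set containing a fraction $\delta$ of the main points cuts at least $\delta(1-\delta)|E|/10$ edges. For this choice $\operatorname{OPT}(G_N)\ge N'|E|/70$.*

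*Proof.* Choose $\tau$ uniformly. Fix a nontrivial character $\chi$ of $Q$ and signs $\epsilon\in\{\pm1\}^V$. By Hoeffding's inequality, $\epsilon_u\ne\chi(\tau_{uv})\epsilon_v$ on at least a quarter of the $10n$ edges, except with probability $e^{-1.25n}$. As $q2^ne^{-1.25n}<1$, we can fix $\tau$ so that this holds for all $\chi$ and $\epsilon$.

For $f:V\to\mathbb R$ let $D_\chi(f)=\mathbb E_{uv\in E(H)}(f_u-\chi(\tau_{uv})f_v)^2$. The eigenvalue bound gives $D_1(f)\ge\operatorname{Var}f$.

Let $\chi\ne1$. Write $f=a\epsilon+f'$, where $a=\mathbb E|f|$ and $\epsilon\in\{\pm1\}^V$ is the sign of $f$. Then
$$\|f'\|_2^2=\operatorname{Var}|f|\le D_1(|f|)\le D_\chi(f).$$
Since $\sqrt{D_\chi}$ is a seminorm bounded by $2\|\cdot\|_2$,
$$a\le\sqrt{D_\chi(a\epsilon)}\le\sqrt{D_\chi(f)}+2\|f'\|_2\le3\sqrt{D_\chi(f)}.$$
Hence $\|f\|_2^2=a^2+\operatorname{Var}|f|\le10D_\chi(f)$.

Expand the indicator of a set of main points as $\sum_\chi f_\chi(v)\chi(g)$. The fraction of edges it cuts is $\sum_\chi D_\chi(f_\chi)$. By the bounds above, this is at least a tenth of $\operatorname{Var}f_1+\sum_{\chi\ne1}\|f_\chi\|_2^2=\delta(1-\delta)$.

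In any tree, take the lowest node containing more than $2N'/3$ main points. Some union of its children contains between a third and two thirds of the main points, and so cuts at least $|E|/45$ edges. Each of these costs more than $2N'/3$. ∎

We now define the instances and trees to which Theorem 3.2 will be applied.

**Instances.** For $y=(\pi,\sigma)\in\mathcal Y$, let $G_y$ be the image of $G_N$ under the relabeling $(v,g)\mapsto(\pi(v),g\sigma_v)$.

**Trees.** For $x\in Q^V$, give the point $(v,g)$ the label $gx_v$. Each label is used exactly $n$ times. The tree $T_x$ first splits off the isolated points. It then splits the main points by the first coordinate of the label, then by the second, and so on. Finally it splits each label class into singletons.

Let $\varphi(g)=2^{1-i}$ if $i$ is the first coordinate with $g_i=-1$, and let $\varphi(1,\dots,1)=1/q$. For $z=y\circ x$, the image of $(v,g)$ in $G_y$ has label $gz_v$. Consequently
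$$\operatorname{cost}_{G_y}(T_x)=N'|E|\cdot F(y\circ x),\qquad F(z)=\mathbb E_{uv\in E(H)}\,\varphi(\tau_{uv}z_uz_v).\tag{4}$$

## 5 A Thin Pseudo-density

Lemma 4.2 shows that $F\ge1/70$ everywhere. In this section we construct a thin pseudo-density under which $F$ appears small. Fix $4\le k\le n^{0.001}$ and a sufficiently large absolute constant $C_0$. Put
$$p=C_0\,\frac{\min\{k,\ \log k+\log^*n\}}{\log n},\tag{5}$$
and assume $p<1$.

All paths, subgraphs and edge sets in this section lie in $H_0$, whose girth exceeds $10R$. For an edge set $J$, let $\partial J$ be its set of vertices of odd degree.

### 5.1 Closures

A subgraph is *$\rho$-closed* if it contains every path of length at most $\rho$ between two of its vertices. The smallest $\rho$-closed subgraph containing a given one is obtained by repeatedly adding an *ear*. This is a path of length at most $\rho$ whose two ends are already present and whose edges and inner vertices are new. Let $\operatorname{cl}(S)$ be the smallest $R$-closed subgraph containing the vertex set $S$.

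**Lemma 5.1.** *If $|S|\le3k$, then $\operatorname{cl}(S)$ has at most $2R|S|$ vertices. It has a set of at most $5|S|$ vertices, called nodes, which contains $S$ and splits its edges into at most $6|S|$ paths, called segments. Each segment has length at most $R$ and joins two nodes. Its inner vertices have degree two and are not nodes.*

*Proof.* Assume $S\ne\emptyset$. After $2|S|$ ears there would be at most $2R|S|\le\sqrt n$ vertices, and the edges would outnumber the vertices by $|S|>2R|S|/\ell$. This contradicts Lemma 4.1, so fewer than $2|S|$ ears are added. Take as nodes $S$ and the ends of the ears. Each ear creates one segment and splits at most two others. ∎

**Definition 5.2.** An edge set $J$ is *stretched* if there are a $3L$-closed subgraph containing $J$ and a path $W\subseteq J$ with $10L$ edges, all of whose vertices have degree two in that subgraph.

The following lemma shows that an edge set that is not stretched stays close to its odd vertices.

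**Lemma 5.3.** *Let $|I\cup S|\le3k$, and let $J\subseteq\operatorname{cl}(S)$ be an edge set that is not stretched. Then $J$ has at most $R\,|\partial J\setminus I|$ vertices outside $\operatorname{cl}(I)$. In particular, $\partial J\subseteq I$ implies $J\subseteq\operatorname{cl}(I)$.*

*Proof.* Let $\Gamma=\operatorname{cl}(I)$, and let $\Gamma'$ be the smallest $3L$-closed subgraph containing $\Gamma$ and $J$. It lies in $\operatorname{cl}(I\cup S)$, so it has at most $\sqrt n$ vertices. Degrees below refer to $\Gamma'$.

Consider a component $C$ of $\Gamma'-V(\Gamma)$ with $v$ vertices, $j$ of them in $\partial J$. Its vertices have degree at least one, and those outside $\partial J$ have degree at least two. It suffices to show $v\le Rj$. Suppose instead that $v>Rj$.

Let $a$ be the number of edges of $\Gamma'$ between $C$ and $\Gamma$. We claim that $a\le2v/R$.

- If $a\ge2$, the ends of these edges in $C$ have pairwise distance greater than $R-2$ in $C$, by the closedness of $\Gamma$ and the girth. The balls in $C$ of radius $R/2-1$ around them are disjoint and have at least $R/2$ vertices each.
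- If $a\le1$, it is enough to show $v\ge R$. This is clear if $j\ge1$. If $j=0$, then $C$ has at least $v$ edges and so contains a cycle.

By Lemma 4.1,
$$\sum_{u\in C}(\deg u-2)\le2v/\ell+a\le3v/R.$$
At most $j<v/R$ terms equal $-1$, so the positive terms sum to at most $4v/R$. Let $X$ consist of the vertices of $C$ that lie in $\partial J$ or have degree at least three. Then $|X|\le5v/R$, and the degrees in $X$ sum to at most $14v/R$.

Hence $C-X$ is either a cycle or a union of at most $(14v/R+a)/2\le8v/R$ paths. In both cases it contains a path with at least $(R-5)/8\ge10L+1$ vertices. Let $W$ be a subpath with $10L$ edges.

No ear added in forming $\Gamma'$ ends on $W$. Such an end would lie outside $\Gamma$ and $\partial J$, so it would have degree at least two before the ear was added and at least three afterwards. An ear sharing an edge with $W$ would therefore contain all of $W$, which is too long. Thus $W\subseteq J$ and $J$ is stretched, a contradiction.

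The last assertion follows because $\Gamma$ contains every edge between its vertices. ∎

### 5.2 Weights on edge sets

Write $w_J=\prod_{e\in J}w_e$. We seek a real function $\psi$ on edge sets with three properties.

- **(W1)** $\psi(\emptyset)=1$, and $\psi(\{e\})\ge1-p$ for every edge $e$.
- **(W2)** $\psi(J)=0$ if $J$ is stretched.
- **(W3)** For all $|S|\le k$ and all edge signs $w_e\in\{\pm1\}$,
$$\sum_{J\subseteq\operatorname{cl}(S),\ \partial J\subseteq S}\psi(J)\,w_J\ge0.$$

We give one construction for each term of the minimum in (5). The first already suffices for LPs of polynomial size.

**Lemma 5.4.** *If $p\ge6k/L$, then such a function exists.*

*Proof.* Let $g(x)=\max\{0,1-x/L\}^{6k}$ and $\psi(J)=g(|J|)$. Properties (W1) and (W2) are immediate.

For a set $A$ of segments of $\operatorname{cl}(S)$, let $\|A\|$ be its total length, and put
$$\nu(A)=\sum_{B:\,B\cap A=\emptyset}(-1)^{|B|}g(\|A\|+\|B\|),$$
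where $B$ ranges over sets of segments. This is a mixed difference of some order $i\le6k$. It is an integral of $(-1)^ig^{(i)}\ge0$, and so is nonnegative. By Möbius inversion, $\sum_{A\supseteq A_0}\nu(A)=g(\|A_0\|)$. In particular, $\nu$ is a probability distribution.

Each $J$ in (W3) is a union of segments. The sum in (W3) therefore equals
$$\mathbb E_{A\sim\nu}\sum_{J\subseteq\bigcup A,\ \partial J\subseteq S}w_J.$$
The sets $J$ in the inner sum form a group under symmetric difference, and $J\mapsto w_J$ is a character of it. So the inner sum is nonnegative. ∎

The second construction needs a sparse system of markers along paths. Call a directed path with $L$ edges a *core*.

**Lemma 5.5.** *We can mark some cores so that every path with $2L$ edges contains a marked core, and every path with at most $3R$ edges contains at most $K=O(\log^*n)$ marked cores, counting both directions.*

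*Proof.* On a directed cycle with distinct labels from $[n]$, a maximal independent set can be chosen by a rule that decides each vertex from the labels within distance $O(\log^*n)$ [CV86].

We claim that for $2^i\le L$ there is a rule of radius $O(2^i\log^*n)$ that selects positions in any cyclic ordering of $V$, with consecutive gaps in $[2^i,2^{i+1})$. For $i=0$, select everything. To pass from $i$ to $i+1$, keep a maximal independent set of the cycle of selected positions. The gaps now lie in $[2^{i+1},3\cdot2^{i+1})$. In each gap of length at least $2^{i+2}$, also select the position at distance $2^{i+1}$ from its start. This step adds $O(2^i\log^*n)$ to the radius.

Choose $2^i=\Theta(L/\log^*n)$ so that both $2^i$ and the radius are at most $\lfloor L/2\rfloor$. Mark a core if the rule selects its vertex at distance $\lfloor L/2\rfloor$ from its start. The vertex sequence of any directed path extends to a cyclic ordering of $V$, so the bounds on the gaps give both assertions. ∎

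Independent noise on the edges corresponds to $\psi(J)=(1-p)^{|J|}$, which satisfies (W1) and (W3). The following lemma adds corrections that cancel it exactly on stretched sets and are small enough to preserve positivity.

**Lemma 5.6.** *If $pL\ge2K$ and $25k^2\,5^Ke^{-pL/2}\le1/2$, then a function satisfying (W1)–(W3) exists.*

*Proof.* A *probe* is a marked core together with an extension of it to a path, by between $1$ and $L$ edges at each end. Its *tips* are its first and last edges. A set $\mathcal F$ of probes is *compatible* if its probes have distinct cores, and any two of them that share an edge have a path as their union. Directions are ignored in the second condition.

Let $U(\mathcal F)$ be the set of edges covered by $\mathcal F$. With $\theta=1-p$, define
$$\psi(J)=\sum_{\substack{\mathcal F\text{ compatible}\\ \operatorname{tips}(\mathcal F)\subseteq J}}(-L^{-2})^{|\mathcal F|}\;\theta^{|J\cup U(\mathcal F)|}.$$
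Every probe has two tips, so only $\mathcal F=\emptyset$ contributes when $|J|\le1$. This gives (W1).

*Property (W2).* Let $W$ witness that $J$ is stretched, and choose a marked core $Z$ in the middle $2L$ edges of $W$. A probe with tips in $J$ has at most $3L$ edges, so it lies in the $3L$-closed subgraph of Definition 5.2. If it shares an edge with the middle $4L$ edges of $W$, it is therefore a subpath of $W$.

It follows that exactly $L^2$ probes have core $Z$ and tips in $J$, and that they lie in the middle $4L$ edges of $W$. Take any $\mathcal F$ in the sum that does not use $Z$. Any one of these $L^2$ probes can be added to $\mathcal F$ without violating compatibility or changing $J\cup U(\mathcal F)$. The terms of $\psi(J)$ thus fall into groups, each with a factor $1-L^2\cdot L^{-2}=0$.

*Property (W3).* Let $\Gamma=\operatorname{cl}(S)$. It suffices to show that
$$\Phi(w)=\sum_{J\subseteq\Gamma}\psi(J)w_J\ge0\quad\text{for all edge signs }w.$$
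Indeed, replace $w_{uv}$ by $w_{uv}\epsilon_u\epsilon_v$, where $\epsilon$ is $1$ on $S$ and a uniform sign elsewhere. Averaging over $\epsilon$ leaves exactly the terms with $\partial J\subseteq S$.

A probe with tips in $\Gamma$ lies in $\Gamma$. For a compatible set $\mathcal F$ of such probes, with $U=U(\mathcal F)$, the contribution to $\Phi(w)$ is
$$(-L^{-2})^{|\mathcal F|}\prod_{e\in\operatorname{tips}(\mathcal F)}\theta w_e\prod_{e\in U\setminus\operatorname{tips}(\mathcal F)}\theta(1+w_e)\prod_{e\in\Gamma\setminus U}(1+\theta w_e).$$
Divide all contributions by $\prod_{e\in\Gamma}(1+\theta w_e)>0$, so that $\mathcal F=\emptyset$ contributes $1$.

Call $e$ *negative* if $w_e=-1$. The contribution of $\mathcal F$ vanishes unless every negative edge of $U$ is a tip, so we consider only such $\mathcal F$. Give a probe with $b$ negative tips the weight $L^{-2}p^{-b}$. Since $2\theta/(1+\theta)\le1-p/2$ and $\theta/(1-\theta)\le(1-p/2)/p$, the normalized contribution of $\mathcal F$ has absolute value at most
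$$e^{-p|U|/2}\prod_{P\in\mathcal F}\operatorname{weight}(P).\tag{6}$$

Fix $P\in\mathcal F$, and consider the probes of $\mathcal F$ that share an edge with $P$, including $P$ itself. Those that extend past a given end of $P$ all contain the edge of $P$ at that end. By compatibility, their extensions there are nested. Hence all these probes lie on one path with at most $9L$ edges.

Extend this path within $\Gamma$ until both ends are nodes. The result is a *frame*, by which we mean a path in $\Gamma$ with at most $3R$ edges between two nodes. By the girth bound, a frame is determined by its ends, so there are at most $25k^2$ frames. Lemma 5.5 shows that at most $K$ probes of $\mathcal F$ share an edge with $P$. Each negative edge of $P$ is a tip of one of them, so $P$ has at most $2K$ negative edges.

Now fix a frame and a marked core on it, and consider the probes on this frame with this core and at most $2K$ negative edges. Each tip has at most $L$ possible positions, and at most $2K$ of these are negative. The total weight of these probes is therefore at most
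$$L^{-2}(L+2K/p)^2\le4.$$
So the sets of such probes on one frame, with distinct cores, have total product weight at most $5^K$.

Finally, choose in each nonempty $\mathcal F$ a maximal collection of edge-disjoint probes, say $j$ of them. Then $|U|\ge jL$. Assign every probe of $\mathcal F$ to a chosen probe with which it shares an edge. This partitions $\mathcal F$ into $j$ sets, each lying on a frame. By (6), all nonempty $\mathcal F$ together contribute at most
$$\sum_{j\ge1}\bigl(25k^2\,5^Ke^{-pL/2}\bigr)^j\le1$$
in absolute value. Hence $\Phi(w)\ge0$. ∎

### 5.3 From weights to a pseudo-density

**Theorem 5.7.** *There is a thin pseudo-density $\mu$ of degree $k$ such that, for all $uv\in E(H_0)$ and $i\in[t]$, the event $(\tau_{uv}z_uz_v)_i=-1$ has probability at most $p/2$ under $\mu_{\{u,v\}}$.*

*Proof.* For large $C_0$, one of Lemmas 5.4 and 5.6 applies and provides $\psi$. For $i\in[t]$ and $|S|\le k$, put
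$$M_i(S)=\sum_{J\subseteq\operatorname{cl}(S),\ \partial J=S}\psi(J)\prod_{e\in J}\tau_{e,i}.$$
For $|\gamma|\le k$, let $S_i=\{v:i\in\gamma_v\}$ and $M(\gamma)=\prod_iM_i(S_i)$. This defines $\mu$. It has mean $1$ because $M_i(\emptyset)=1$.

*Marginals.* Let $S\subseteq I$ and $|I|\le k$. By (W2) and Lemma 5.3, the sum defining $M_i(S)$ is unchanged if $\operatorname{cl}(S)$ is replaced by $\operatorname{cl}(I)$. Thus $\sum_{S\subseteq I}M_i(S)\prod_{v\in S}z_{v,i}$ is the sum in (W3) for the set $I$ and the signs $w_{uv}=\tau_{uv,i}z_{u,i}z_{v,i}$. The marginal $\mu_I$ is the product of these $t$ nonnegative sums.

*Edges.* For $uv\in E(H_0)$, the closure of $\{u,v\}$ is the edge itself. So $\tau_{uv,i}M_i(\{u,v\})=\psi(\{uv\})\ge1-p$, which gives the stated probability.

*Thinness.* Fix $i$, a set $I$ with $|I|\le2k$, and $1\le j\le k$. We count the sets $S\setminus I$ of size $j$ with $M_i(S)\ne0$. The graph $\Gamma=\operatorname{cl}(I)$ has at most $4kR$ vertices. By (W2) and Lemma 5.3, $S=\partial J$ for an edge set $J$ with at most $Rj$ vertices outside $\Gamma$.

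At most $j$ components of $J-V(\Gamma)$ meet $S$. Any of them that is not joined to $\Gamma$ by an edge of $J$ is a component of $J$, and so contains at least two vertices of $S\setminus I$. There are at most $j/2$ components of this kind. Each of the others contains one of the at most $80kR$ neighbors of $\Gamma$.

We specify the components by a start vertex in each and by walks that traverse them. The walks have total length at most $2Rj$, so with separators they form a word of length $3Rj$ over $21$ letters. We then choose $S\setminus I$ among the at most $5kR$ vertices of $\Gamma$ and these components. The number of possibilities is at most
$$(n+1)^{j/2}(80kR+1)^j\,21^{3Rj}\,(5kR)^j\le n^{0.51j}.$$

Now let $|I|\le k$ and $M(\gamma)\ne0$. The set $\operatorname{supp}\gamma\setminus I$ is the disjoint union of the sets $S_i\setminus(I\cup S_1\cup\dots\cup S_{i-1})$. If it has size $j$, there are at most $t^j$ choices for the sizes of these parts. Each set being subtracted has size at most $2k$, so the count above applies to the parts in turn. This gives at most $t^jn^{0.51j}\le n^{0.52j}$ sets. ∎

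## 6 The Lower Bound

We now combine the three preceding sections.

**Theorem 6.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$ and all $r\ge1$. If an LP formulation of size at most $N^r$ has factor $\alpha$ on the graphs isomorphic to $G_N$, then*
$$\alpha\ge\frac{c\log N}{\min\{r,\ \log r+\log^*N\}}.$$

*Proof.* Suppose that the inequality fails. Then $1\le\alpha<c\log N$ and $r<N^c$. Take $k=800\lceil r\rceil$. If $c$ is small enough, then $k\le n^{0.001}$, and (5) gives $p\le1/(300\alpha)$. Let $\mu$ be the pseudo-density of Theorem 5.7.

Each term of $F$ depends on two vertices, on which $\mu$ has a nonnegative marginal. Moreover,
$$\varphi(g)\le\frac1q+\sum_{i=1}^t2^{1-i}\,\mathbf 1[g_i=-1].$$
At most $\sqrt n$ of the $10n$ edges of $H$ lie outside $H_0$, and $\varphi\le1$. Since $q$ grows faster than $\log N$, we obtain
$$\mathbb E[\mu F]\le\frac1q+p+\frac1{\sqrt n}\le\frac1{140\alpha}.$$

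Put $f=F-1/(70\alpha)$. By Lemma 4.2 and (4), $f$ takes values in $[0,1]$, and we have just shown that $\mathbb E[\mu f]\le-1/(140\alpha)$. Lemma 2.2 with $\beta=N'|E|/(70\alpha)$ and Theorem 3.2 now give
$$N^r+1\ge\operatorname{rk}_+\bigl(f(y\circ x)\bigr)_{y,x}\ge\frac{n^{4r}}{420\alpha}.$$
This is impossible, because $N\le n^2$ and $\alpha\le\log N$. ∎

**Corollary 6.2.** *The best factor achieved by polynomial size LP formulations for Dasgupta's cost is $\Theta(\log N)$. Every formulation with factor $\alpha<c\log N$ has size at least $\exp(N^{c/\alpha})$.*

*Proof.* The lower bound $\Omega(\log N)$ is Theorem 6.1 with $r$ constant. The relaxation of [RP16] has factor $O(\log N)$; see also [CC17]. Its variables are at most $1$, so its spreading constraints for the whole point set imply those for all subsets. It therefore has size $O(N^4)$.

If $\alpha<c\log N$, then Theorem 6.1 shows that the size is $N^r$ for some $r>1$, and that $r\ge N^{c/\alpha}/2^{\log^*N}$. Since $2^{\log^*N}\le\ln N$, we get $r\ln N\ge N^{c/\alpha}$. ∎

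## 7 Generalized Cost Function and Related Problems

In the generalized cost function of [Das16, RP16], an edge pays an increasing function of the size of its cluster. The same graph is hard for all power functions, and for three classical problems. In each case the size must be large even for the relabelings of $G_N$ alone.

Formulations are defined as in Definition 2.1, with one change for uniform sparsest cut. There we require exact linearizations $w_G$ of the cut size and $w$ of $|S|(N-|S|)$, with $w_G\ge(\operatorname{OPT}(G)/\alpha)\,w$ on the polyhedron.

**Corollary 7.1.** *Theorem 6.1 holds, with a suitable constant $c>0$, for each of the following problems:*

1. *the generalized cost function with $x\mapsto x^a$, for any fixed $a>0$;*
2. *minimum bisection, for even $N$;*
3. *uniform sparsest cut, for $N$ divisible by $q$;*
4. *minimum linear arrangement.*

*Proof.* The proof of Theorem 6.1 uses two facts about the normalized objective. The optimum is bounded below by a positive constant. The selected solutions have value $F(y\circ x)\in[0,1]$ with $\mathbb E[\mu F]=O(p)+o(1/\log N)$. We check both in each case.

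For (1), replace $\varphi$ by $\varphi^a$. The proof of Lemma 4.2 bounds the normalized optimum below by $(2/3)^a/45$. The geometric series gives $\mathbb E[\mu F]\le q^{-a}+O_a(p)+n^{-1/2}$.

For (2), let $S_x$ consist of the main points whose label starts with $+1$, together with half of the isolated points. Then $F(z)$ is the fraction of edges of $H$ with $(\tau_{uv}z_uz_v)_1=-1$, so $\mathbb E[\mu F]\le p+n^{-1/2}$. Every bisection cuts at least $|E|/45$ edges by Lemma 4.2.

For (3), there are no isolated points, and Lemma 4.2 gives $\operatorname{OPT}(G_N)\ge|E|/(10N^2)$. On the bisections $S_x$, the slack of the required inequality is $|E|\,(F(y\circ x)-\kappa/\alpha)$. Here $F$ is as in (2), and $\kappa=N^2\operatorname{OPT}(G_N)/(4|E|)\ge1/40$. Farkas' lemma applies as in Lemma 2.2.

For (4), order the main points lexicographically by label, break ties uniformly at random, and put the isolated points last. Averaging columns does not increase nonnegative rank. The expected length of an edge depends only on the labels of its ends, and is at most its cost in $T_x$. So the bound on $\mathbb E[\mu F]$ from Section 6 applies. In any arrangement, at least $N'/3-1$ prefixes contain between a third and two thirds of the main points. Each cuts at least $|E|/45$ edges, so the optimum is $\Omega(N'|E|)$. ∎

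In particular, the $O(\log N)$ relaxation of Leighton and Rao [LR99] is optimal among polynomial size LPs even for uniform demands.

## 8 Discussion

We have determined, up to a constant factor, how well polynomial size LPs approximate Dasgupta's cost. Together with [CC17], this separates LPs from SDPs for the problem. Our method does not address the SDP half of the assertion in [RP16], since the hard graph is an expander and an eigenvalue bound certifies its cost.

We do not prove matching upper bounds for LPs of superpolynomial size. Subexponential Sherali–Adams relaxations can imitate some spectral arguments [OS19], and it would be interesting to know what they achieve here. We also do not know whether the term $\log^*N$ in Theorem 6.1 is needed. Finally, the cost function with $\log(1+x)$ is not covered by Corollary 7.1. It would require clusters of size $N^{o(1)}$, while Theorem 3.2 needs the number of labels to be much smaller than the size of a label class.

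## References

[ABLT06] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2006.

[BPR18] G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. arXiv:1512.04932.

[BPZ19] G. Braun, S. Pokutta, D. Zink. Affine reductions for LPs and SDPs. arXiv:1410.8816.

[BR20] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

[CC17] M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. arXiv:1609.09548.

[CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.

[CMM09] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[CV86] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 1986.

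[Das16] S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

[dVK07] W. Fernandez de la Vega, C. Kenyon-Mathieu. Linear programming relaxations of maxcut. *SODA*, 2007.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

[KL26] P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[KMR17] P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[MSU97] K. Mehlhorn, R. Sundar, C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 1997.

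[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[OS19] R. O'Donnell, T. Schramm. Sherali–Adams strikes back. arXiv:1812.09967.

[PP26] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[RP16] A. Roy, S. Pokutta. Hierarchical clustering via spreading metrics. arXiv:1610.09269, October 2016.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
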